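\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
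\newcommand{\sA}{\mathcal{A}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\def\bal#1\eal{\begin{align}#1\end{align}}

\begin{document}

\title{On the Capacity Loss of Gaussian MIMO Channels Under Compressed Interference Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian MIMO link with $m$ transmit antennas and channel rank at most $r$ operates under a total power constraint and any number of interference power constraints, all with positive limits. Whether its capacity grows without bound is known to depend on the primary users through one aggregate matrix. We study how far such aggregation can be carried when the value of the capacity is at stake. The transmitter knows its own channel and must never violate a constraint. About the constraints it is given only the feasible covariance of maximum determinant and $B$ further bits, prepared without knowledge of its channel. For $B=0$, the best worst-case capacity loss is exactly $\Delta_0=\max_{1\le i\le r} i\log(m/i)$ nats. Let $j$ be a maximizing $i$. We prove that reducing the loss to $\Delta_0-t>0$ requires $\log B\ge j^2(e^{t/j}-1-t/j)\ge t^2/2$. For $t\ge 1$ and all $m$ and $r$, this bound on $\log B$ is attained up to a logarithmic factor. Thus, descriptions of size polynomial in $m$ recover only $O(\sqrt{\log m})$ nats of a worst-case loss that is about $m/e$ when the rank is unrestricted. Versions of the lower bound are given for isotropic random channels and for single-antenna primary users.
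\end{abstract}

\section{Introduction}

A multi-antenna transmitter (Tx) that shares spectrum with $K$ primary users has to obey a total power constraint (TPC) and $K$ interference power constraints (IPCs). The capacity of the resulting Gaussian MIMO channel has been studied through Lagrange duality in \cite{Zhang-08}\cite{Zhang-12} and through the KKT conditions by Loyka \cite{Loyka-ISIT}\cite{Loyka-TCOM}. These analyses assume that the Tx knows every constraint.

A recurring theme of \cite{Loyka-ISIT} is that many primary users act as one. Let $\bW_{2k}$ be the Gram matrix of the channel to user $k$. Unbounded growth of the capacity with the Tx power depends on the users only through $\sum_k\bW_{2k}$ \cite[Prop.~1]{Loyka-ISIT}. The capacity itself is expressed through a single whitening filter $(\mu_1\bI+\sum_k\mu_{2k}\bW_{2k})^{1/2}$ \cite[Th.~1]{Loyka-ISIT}. The first aggregate serves all secondary channels but gives a qualitative answer. The second gives a quantitative answer, but its weights have to be recomputed from all $K$ constraints for each secondary channel. One would like to have both: a short description of the primary users, published for example by a spectrum database, from which the Tx can signal safely and close to capacity, whichever receiver it serves.

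Several known results bear on this question. Under the TPC alone, the loss of white signaling relative to water-filling is bounded uniformly over the channel \cite{Zamir-04}\cite{Philosof-07}, and John's ellipsoid \cite{John-48} is the standard way to carry such a bound to other convex constraints. Limited-feedback theory \cite{Love-08} quantizes a channel, whereas here a feasible set has to be described. The closest upper bound is Barvinok's approximation of symmetric convex bodies by polytopes \cite{Barvinok-14}; see \cite{Huang-26} for the harder non-symmetric case. Applied to the set of feasible $m\times r$ precoders, it needs $e^{\Omega(r^2)}$ vertices before its guarantee is as good as that of one well-chosen covariance. Lower bounds on the description length of a norm are known \cite{Pisier-15}\cite{Li-21}. Norms correspond to rank-one channels, and those bounds do not address the additive behavior of a log-determinant of rank $r$.

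In this paper, we determine the trade-off between description length and worst-case capacity loss, up to a logarithmic factor in the exponent. One matrix, a whitening filter with frozen weights, loses $\Delta_0=\max_{1\le i\le r}i\log(m/i)$ nats. Our lower bound shows that recovering $t$ of these nats takes at least $e^{t^2/2}$ bits, even if the Tx knows all the matrices $\bW_{2k}$ and lacks only the interference limits. Our upper bound shows that $m^{O(t^2)}$ bits suffice when $1\le t\le\min\{j,\Delta_0/2\}$, where $j$ is the maximizing rank. Both bounds extend to every smaller positive loss. In particular, if $m\to\infty$, no description of polynomial size attains the capacity to within a constant gap, so the qualitative aggregation of \cite{Loyka-ISIT} has no constant-gap counterpart.

The lower bound uses the familiar device of encoding subsets of a packing, as in \cite{Pisier-15}\cite{Li-21}. We apply it to Grassmannian packings \cite{Conway-96}, with a tail estimate that leaves $\Delta_0$ intact. Most of the work goes into the upper bound near $\Delta_0$. There we linearize the log-determinant and reduce the problem to a packing bound for pairs of matrices. That bound combines the trace-rank inequality, as used in \cite{Alon-09}, with a kernel supported on consecutive polynomial degrees, an idea from the linear programming bound \cite{KL-78}. Far from $\Delta_0$ we use Barvinok's method.

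\textit{Notations}: $\bA^+$, $|\bA|$ and $\|\bA\|$ are the conjugate transpose, determinant and Frobenius norm of $\bA$. Inequalities between Hermitian matrices refer to the semi-definite order, $\conv$ is the convex hull, and $(x)_+=\max\{0,x\}$. Logarithms are natural, and $D(p\|y)=p\log\frac py+(1-p)\log\frac{1-p}{1-y}$. The letters $c,c'$ stand for positive absolute constants, which may change from line to line.

\section{Channel Model}

The secondary link is
\bal
\by_1=\bH_1\bx+\bxi_1,
\eal
where $\bx\in\mathbb{C}^m$, $m\ge2$, and $\bxi_1$ is white complex Gaussian noise of unit variance. The rank of $\bW_1=\bH_1^+\bH_1$ is at most $r$, where $1\le r\le m$. The choice $r=m$ places no restriction on the receiver.

A \emph{scenario} consists of a power limit $P_T>0$ and any finite number $K$ of users, with matrices $\bW_{2k}\ge0$ and interference limits $P_{Ik}>0$. Its feasible set is
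\bal\notag
S_R=\{\bR\ge0:\ \tr\bR\le P_T,\ \tr(\bW_{2k}\bR)\le P_{Ik}\ \forall k\},
\eal
and the capacity is \cite{Loyka-ISIT}
\bal
C=\max_{\bR\in S_R}C(\bR),\quad C(\bR)=\log|\bI+\bW_1\bR|.
\eal

Let $\bR_0>0$ be the unique maximizer of $|\bR|$ over $S_R$. By the KKT conditions, $\bR_0^{-1}=\mu_1\bI+\sum_k\mu_{2k}\bW_{2k}$ for some $\mu_1,\mu_{2k}\ge0$. Hence $\bR_0^{-1/2}$ is a whitening filter of the kind used in \cite{Loyka-ISIT}, with weights that do not depend on $\bW_1$. First-order optimality gives
\bal
\label{eq.john}
\tr(\bR_0^{-1}\bR)\le m\quad\forall\,\bR\in S_R.
\eal

A \emph{$B$-bit scheme} is a pair of deterministic maps. The encoder maps each scenario to a string of $B$ bits and does not see $\bW_1$. The decoder maps $\bR_0$, the string and $\bW_1$ to a covariance $\hat\bR$. We require $\hat\bR\in S_R$ for every scenario and every $\bW_1$ of rank at most $r$. The matrix $\bR_0$ is supplied exactly and is not counted in $B$, and no limit is placed on computation.

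The \emph{loss} of a scheme is the supremum of $C-C(\hat\bR)$ over all scenarios and all such $\bW_1$. Let $B(\Delta)$ be the smallest $B$ for which some $B$-bit scheme has loss at most $\Delta$.

\section{Description Length Versus Capacity Loss}

Let $j$ be an integer attaining the maximum in
\bal
\Delta_0=\max_{1\le i\le r}\,i\log\frac mi=j\log\frac mj .
\eal
If $r\le m/e$, then $j=r$. Otherwise $j$ is $\lfloor m/e\rfloor$ or $\lceil m/e\rceil$, and $\Delta_0$ is within one of $m/e$. In both cases $j<m$. The starting point is the performance of a single matrix.

\begin{prop}
\label{prop.single}
The scheme $\hat\bR=\bR_0$ has loss exactly $\Delta_0$, and no $0$-bit scheme has smaller loss.
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

The cost of recovering $t$ nats of this loss is governed by
\bal
E(t)=j^2\big(e^{t/j}-1-t/j\big).
\eal

\begin{thm}
\label{thm.lower}
Let $0<\Delta<\Delta_0$, $t=\Delta_0-\Delta$ and $L=jm\,D(j/m\,\|\,e^{-\Delta/j})$. Then
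\bal
\label{eq.lower}
\log B(\Delta)\ge L\ge E(t)\ge t^2/2 .
\eal
More precisely, for every integer $1\le K\le\lceil e^L\rceil$ there are $2^K$ scenarios with $K$ users such that any scheme with $B<K$ loses more than $\Delta$ on one of them. These scenarios share the same $P_T$, the same matrices $\bW_{2k}$ of rank $j$, and $\bR_0=\bI$.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

The next theorem shows that the exponent $E(t)$ is correct up to a logarithmic factor, uniformly in $m$ and $r$.

\begin{thm}
\label{thm.upper}
Let $0<\Delta\le\Delta_0-1$ and $t=\Delta_0-\Delta$. Then
\bal
\label{eq.upper}
\log B(\Delta)\le c\,E(t)\,\log\frac{m}{\min\{t,\Delta\}} .
\eal
The bound is attained by publishing a list of feasible covariances, over whose convex hull the Tx maximizes its rate.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

\subsection{General properties}

Taking $K=B+1$ in Theorem \ref{thm.lower} gives a bound in terms of the number of users.

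\begin{cor}
\label{cor.sqrt}
Every $B$-bit scheme has loss at least
\bal
\Delta_0-\sqrt{2\log(B+1)},
\eal
even if only scenarios with $B+1$ users are considered.
\end{cor}

Some consequences of these bounds are as follows.

$\bullet$ A description of size polynomial in $m$ recovers $O(\sqrt{\log m})$ nats. This covers any polynomial number of whitening filters, virtual users or precoders stored with polynomial precision. For $m=128$ and $r=16$, a single matrix loses 48 bits per channel use in the worst case. With $10^6$ more bits of description, the worst-case loss still exceeds 40 bits per channel use.

$\bullet$ The scenarios in Theorem \ref{thm.lower} differ only in the limits $P_{Ik}$. Exact knowledge of $\sum_k\bW_{2k}$, or of any other function of the primary channels, therefore does not help.

$\bullet$ Since $E(t)\le t^2$ for $t\le j$,
\bal
e^{t^2/2}\le B(\Delta_0-t)\le(m/t)^{ct^2}
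\eal
whenever $1\le t\le\min\{j,\Delta_0/2\}$. In this range, any fixed number of nats can be recovered with polynomially many bits.

For receivers with many antennas and small loss, the two bounds on $\log B$ agree up to a constant factor.

\begin{cor}
\label{cor.tight}
If $m\ge6$, $r\ge m/e$ and $0<\Delta\le\Delta_0/2$, then
\bal
c'm^2\log(m/\Delta)\le\log B(\Delta)\le c\,m^2\log(m/\Delta).
\eal
\end{cor}
\begin{proof}
Here $t\ge\max\{1,\Delta\}$ and $E(t)\le j^2e^{t/j}\le m^2$, so \eqref{eq.upper} gives the upper bound. Each of $t$, $j$ and $m-j$ is at least $c'm$, so $L\ge t^2/2\ge c'm^2$. Since $1-e^{-\Delta/j}\le\Delta/j$, we also have $L\ge j(m-j)\log(j/\Delta)-m^2$. A suitable convex combination of these two estimates gives the lower bound.
\end{proof}

Whether the logarithmic factor between \eqref{eq.lower} and \eqref{eq.upper} can be removed in general is left open. The constant in \eqref{eq.upper} is large and has not been optimized, and we do not claim that the encoder is efficient.

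\section{Isotropic Random Channels}

In the proof of Theorem \ref{thm.lower}, the secondary channel is aligned with the channel of one of the users. This alignment is not essential: essentially the same loss occurs with high probability when all channels are independent and isotropic.

\begin{prop}
\label{prop.random}
Let $0<\Delta<\Delta_0$, $t=\Delta_0-\Delta$, $y=e^{-\Delta/j}$ and $g>0$. Let $\bP,\bP_1,\dots,\bP_K$ be independent, uniformly distributed orthogonal projections of rank $j$, and set
\bal\notag
\bW_1=g\bP,\quad \bW_{2k}=\bP_k,\quad P_T=m,\quad P_{Ik}=my .
\eal
For every $B$-bit scheme with measurable encoder and decoder,
\bal
\label{eq.random}
C-C(\hat\bR)\ge j\log\frac{j+gm}{j+gmy}
\eal
with probability at least $1-Ke^{-E(t)}-(B+1)/K$.
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

The right-hand side of \eqref{eq.random} tends to $\Delta$ at high SNR, i.e. as $g\to\infty$. If $K\ge(B+1)/\epsilon$ and $t=\sqrt{2\log(K/\epsilon)}<\Delta_0$, the probability is at least $1-2\epsilon$. The reason for the loss is that a beam toward the receiver is almost always permitted, but $B$ bits can certify this for only a small fraction of the receivers.

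\section{Single-Antenna Primary Users}

The users in Theorem \ref{thm.lower} have $j$ antennas each. A bound with a smaller exponent holds when they have only one.

\begin{prop}
\label{prop.rank1}
Let $0<\Delta<\Delta_0$ and $t=\Delta_0-\Delta$. If a $B$-bit scheme loses at most $\Delta$ on all scenarios in which every $\bW_{2k}$ has rank one, then
\bal
B\ge\frac{1}{2j}\,e^{E(t)/j}\ge\frac{1}{2j}\,e^{t^2/(2j)} .
\eal
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

For $r=m$, a description of polynomial size therefore still loses $m/e-O(\sqrt{m\log m})$ nats.

\section{Appendix}

\subsection{Normalization and proof of Proposition \ref{prop.single}}

Since the decoder knows $\bR_0$, we may replace $\bR$ by $\bR_0^{-1/2}\bR\bR_0^{-1/2}$ and $\bW_1$ by $\bR_0^{1/2}\bW_1\bR_0^{1/2}$. This preserves $C(\bR)$ and the rank of $\bW_1$. The feasible set becomes a compact convex set $S$ of positive semi-definite matrices. By \eqref{eq.john},
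\bal
\label{eq.S}
\bI\in S,\qquad \tr\bR\le m\quad\forall\,\bR\in S .
\eal
Moreover, $0\le\bR'\le\bR\in S$ implies $\bR'\in S$. All upper bounds are proved in these coordinates.

Let $\bR\in S$ and work in an eigenbasis of $\bW_1$, with eigenvalues $\lambda_i$ that vanish for $i>r$. By Hadamard's inequality,
\bal\notag
C(\bR)-C(\bI)\le\sum_{i\le r}\log\frac{1+\lambda_iR_{ii}}{1+\lambda_i}\le\sum_{i\le r}(\log R_{ii})_+ .
\eal
If the last sum has $n\ge1$ positive terms, it is at most $n\log(m/n)\le\Delta_0$, by \eqref{eq.S} and concavity of the logarithm. Hence the scheme $\hat\bR=\bR_0$ loses at most $\Delta_0$. Theorem \ref{thm.lower} with $K=1$ shows that no $0$-bit scheme loses less.

\subsection{Proof of Theorem \ref{thm.lower}}

We need a tail bound for the overlap of two subspaces.

\begin{lemma}
\label{lemma.tail}
Let $\bP$ be a uniformly distributed orthogonal projection of rank $j$, and let $p=j/m<y<1$. For a fixed orthogonal projection $\bP_0$ of rank $j$ and a fixed unit vector $\bu$,
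\bal
\label{eq.tail1}
\Pr\{\tr(\bP_0\bP)\ge jy\}&\le e^{-jmD(p\|y)},\\
\label{eq.tail2}
\Pr\{\bu^+\bP\bu\ge y\}&\le e^{-mD(p\|y)} .
\eal
\end{lemma}
\begin{proof}
Let $T$ have the $\mathrm{Beta}(a,b)$ distribution with $a/(a+b)=p$, and let $Y$ be any conditional expectation of $T$. For $0<v<1$, the function $f(x)=(1-vx)^{-(a+b)}$ is increasing and convex on $[0,1]$. Expand it in a power series and use $\mathbb{E}T^n=\prod_{i=0}^{n-1}\frac{a+i}{a+b+i}$ to obtain $\mathbb{E}f(T)=(1-v)^{-a}$. By the inequalities of Markov and Jensen,
\bal\notag
\Pr\{Y\ge y\}\le(1-vy)^{a+b}(1-v)^{-a} .
\eal
For $v=(y-p)/(y(1-p))$ the right-hand side equals $e^{-(a+b)D(p\|y)}$.

Since $\bu^+\bP\bu$ is $\mathrm{Beta}(j,m-j)$, this gives \eqref{eq.tail2}. For \eqref{eq.tail1}, realize $\bP$ as the projection onto the range of an $m\times j$ matrix $\bG$ with i.i.d. standard complex Gaussian entries. Then $T=\|\bP_0\bG\|^2/\|\bG\|^2$ is $\mathrm{Beta}(j^2,j(m-j))$. Given $\bP$, the law of $\bG$ is invariant under the unitary maps of its range. Hence $\mathbb{E}\{\bG\bG^+/\|\bG\|^2\,|\,\bP\}=\bP/j$, and so $\mathbb{E}\{T|\bP\}=\tr(\bP_0\bP)/j$.
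\end{proof}

Set $p=j/m$ and $y=e^{-\Delta/j}=pe^{t/j}\in(p,1)$. Consider families of orthogonal projections of rank $j$ with
\bal
\label{eq.packing}
\tr(\bP_k\bP_l)<jy\quad\text{for all }k\ne l .
\eal
Their size is bounded, because $\|\bP_k-\bP_l\|^2>2j(1-y)$. Take a maximal one. Every projection $\bP$ of rank $j$ then has $\tr(\bP_k\bP)\ge jy$ for some $k$. By \eqref{eq.tail1} and the union bound, the family has at least $e^L$ members. Keep $K$ of them, and choose $y'\in[p,y)$ with $\tr(\bP_k\bP_l)\le jy'$ for $k\ne l$.

For each $\sA\subseteq\{1,\dots,K\}$ define a scenario by
\bal\notag
P_T=m,\quad\bW_{2k}=\bP_k,\quad
P_{Ik}=\begin{cases}my',&k\in\sA,\\ m,&k\notin\sA.\end{cases}
\eal
The matrix $\bI$ is feasible, since $j\le my'$. It maximizes the determinant under the TPC, so $\bR_0=\bI$ in every scenario.

If $B<K$, two different sets $\sA$ and $\sA'$ receive the same string. We may assume that some $k$ lies in $\sA\setminus\sA'$. For $\bW_1=g\bP_k$, the decoder returns the same $\hat\bR$ in both scenarios. Feasibility in scenario $\sA$ gives $\tr(\bP_k\hat\bR)\le my'$, and concavity of the logarithm gives
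\bal
\label{eq.rate}
C(\hat\bR)\le j\log(1+gmy'/j).
\eal
In scenario $\sA'$ the covariance $(m/j)\bP_k$ is feasible, so $C\ge j\log(1+gm/j)$. As $g\to\infty$, the difference of these two bounds tends to $j\log(1/y')>\Delta$. This proves the last claim of the theorem, and $K=\lceil e^L\rceil$ gives $B(\Delta)\ge e^L$.

Finally, $\log x\ge1-1/x$ yields
\bal\notag
L&=-jt+j(m-j)\log\frac{1-p}{1-y}\\ \notag
&\ge-jt+jm(y-p)=E(t)\ge t^2/2 .
\eal

\subsection{A packing bound for pairs of matrices}

This subsection prepares the proof of Theorem \ref{thm.upper}. The first lemma is a weak form of the rescaling theorems of Barthe \cite{Barthe-98} and Forster \cite{Forster-02}; we include a proof.

\begin{lemma}
\label{lemma.weights}
Let $\bphi_1,\dots,\bphi_n\in\mathbb{C}^N$ be non-zero. There are a non-empty set $\sI\subseteq\{1,\dots,n\}$ and weights $w_k>0$ such that the orthogonal projection of $\mathbb{C}^{\sI}$ onto $\{(w_k\bphi_k^+\ba)_{k\in\sI}:\ba\in\mathbb{C}^N\}$ has all diagonal entries at most $2N/n$.
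\end{lemma}
\begin{proof}
Choose a non-empty $\sI$ that minimizes the ratio $\kappa$ of $\dim\operatorname{span}\{\bphi_k:k\in\sI\}$ to the size of $\sI$. Then $0<\kappa\le N/n$. In coordinates of this span, define
\bal\notag
f(\bx)=\log\Big|\sum_{k\in\sI}e^{x_k}\bphi_k\bphi_k^+\Big|-\kappa\sum_{k\in\sI}x_k,\quad\bx\in\mathbb{R}^{\sI}.
\eal
For $w_k=e^{x_k/2}$, the $k$-th diagonal entry of the projection is $\kappa+\partial f/\partial x_k$.

Given $\bx$, order $\sI$ by decreasing $x_k$ and select a basis $\mathcal{G}$ greedily. By minimality of $\kappa$, it contains at least $\kappa i$ of the first $i$ indices, with equality for the last $i$. Summation by parts gives $\sum_{k\in\mathcal{G}}x_k\ge\kappa\sum_{k\in\sI}x_k$. By the Cauchy--Binet formula, $f(\bx)$ is at least the logarithm of the Gram determinant of $\mathcal{G}$. There are finitely many bases, so $f$ is bounded below. A smooth function that is bounded below has points with arbitrarily small gradient, and at such a point all diagonal entries are at most $2\kappa$.
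\end{proof}

\begin{lemma}
\label{lemma.packing}
Let $\ell\ge1$ be an integer, $N=\binom{m^2+\ell}{\ell}$, $s\ge1/m$ and $\theta\ge0$. For $k=1,\dots,n$, let $\bF_k$ and $\bX_k$ be $m\times r_k$ matrices such that $\bSig_k=\bF_k^+\bX_k$ is Hermitian, $\bSig_k\ge s\bI$ and $\tr\bSig_k=1$. If $\|\bF_k^+\bX_l\|^2\le\theta$ for all $k\ne l$, then
\bal
\label{eq.packbound}
\theta\ge\frac1m+\frac{s-1/m}{1+N^{1/(2\ell)}}-\frac{4N}{n} .
\eal
\end{lemma}
\begin{proof}
\emph{Step 1: two spaces of polynomials.} Let $\bZ_k=\bX_k\bF_k^+$. Apply Lemma \ref{lemma.weights} with $\bphi_k^+$ the row of all $N$ monomials of degree at most $\ell$ in the entries of $\bZ_k$. From now on, $k$ and $l$ range over the resulting set $\sI$. The spaces
\bal\notag
\{(w_kf(\bZ_k))_{k\in\sI}:\ \deg f\le i\},\quad i=0,\dots,\ell,
\eal
are nested, and their dimensions lie between $1$ and $N$. Hence two consecutive ones, which we call $\sF_0\subseteq\sF_1$, have dimensions $N_0$ and $N_1=\beta^2N_0$ with $1\le\beta\le N^{1/(2\ell)}$. Multiplication by any entry of $\bZ_k$, viewed as a function of $k$, maps $\sF_0$ into $\sF_1$.

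Let $\bPi_0\le\bPi_1$ be the orthogonal projections onto these two spaces. Their diagonal entries are at most $\eta=2N/n$. For $\bQ=\bPi_1+\beta\bPi_0$,
\bal
\label{eq.Q}
\|\bQ\|^2&=N_1+2\beta N_0+\beta^2N_0=2\beta N_0(\beta+1),\\ \notag
\sum_kQ_{kk}^2&\le2\eta(N_1+\beta^2N_0)\le2\eta\|\bQ\|^2 .
\eal
For $a=0,1$, let $\bA_a$ be the block matrix with blocks $(\bPi_a)_{kl}\bF_k^+\bX_l$, and let $\bA=\bA_1+\beta\bA_0$. Since $\|\bSig_k\|\le1$,
\bal
\label{eq.Aupper}
\|\bA\|^2=\sum_{k,l}|Q_{kl}|^2\|\bF_k^+\bX_l\|^2\le(\theta+2\eta)\|\bQ\|^2 .
\eal

\emph{Step 2: traces and ranges.} Since $\tr\bSig_k=1$, we have $\tr\bA_a=N_a$. Let $\sU_a$ be the space of block vectors $(\bF_k^+\by_k)_k$, where each of the $m$ coordinates of $\by_k$, as a function of $k$, lies in $\sF_a$. Then $\sU_0\subseteq\sU_1$ and $n_a=\dim\sU_a\le mN_a$. The formula
\bal
\label{eq.Aaction}
(\bA_a\bu)_k=\bF_k^+\sum_l(\bPi_a)_{kl}\bX_l\bu_l
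\eal
shows that the range of $\bA_a$ lies in $\sU_a$. In particular $n_0\ge1$.

Let $\bu\in\sU_0$. Then $\bX_l\bu_l=\bZ_l\by_l$, and the coordinates of this vector lie in $\sF_1$ as functions of $l$. They are fixed by $\bPi_1$, so \eqref{eq.Aaction} gives $(\bA_1\bu)_k=\bSig_k\bu_k$. Therefore
\bal
\label{eq.key}
\bu^+\bA_1\bu\ge s\|\bu\|^2\quad\forall\,\bu\in\sU_0 .
\eal

\emph{Step 3: a lower bound on $\|\bA\|$.} Take an orthonormal basis of $\sU_1$ whose first $n_0$ vectors span $\sU_0$. Let $\tau$ be the sum of the first $n_0$ diagonal entries of $\bA_1$ in this basis. By \eqref{eq.key}, $\tau$ is real and $\tau\ge sn_0$. The remaining diagonal entries $\alpha_i$, $n_0<i\le n_1$, of $\bA_1$ sum to $N_1-\tau$. The first $n_0$ diagonal entries of $\bA_0$ sum to $N_0$, and the others vanish. Two applications of the Cauchy--Schwarz inequality give
\bal\notag
\|\bA\|^2&\ge\frac{(\tau+\beta N_0)^2}{n_0}+\sum_{i>n_0}|\alpha_i|^2\\ \notag
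&=\frac{\beta^2N_0^2}{n_0}+\frac{2\beta N_0\tau}{n_0}+\Big(\frac{\tau^2}{n_0}+\sum_{i>n_0}|\alpha_i|^2\Big)\\ \notag
&\ge\frac{\beta^2N_0^2}{n_0}+2\beta N_0s+\frac{N_1^2}{n_1}
\ge2\beta N_0\Big(\frac\beta m+s\Big).
\eal
Comparing this with \eqref{eq.Q} and \eqref{eq.Aupper},
\bal\notag
\theta+2\eta\ge\frac{\beta/m+s}{\beta+1}=\frac1m+\frac{s-1/m}{1+\beta},
\eal
and \eqref{eq.packbound} follows from $\beta\le N^{1/(2\ell)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.upper}}

Set $\rho=\min\{r,m/e\}$ and $\bar\Delta=\rho\log(m/\rho)$. Then
\bal
\label{eq.rho}
\rho/2\le j\le2\rho,\quad r\le2ej,\quad\Delta_0\le\bar\Delta\le\Delta_0+1 .
\eal
These relations are immediate if $r\le m/e$. Otherwise the first two hold because $j\ge1$ is the floor or ceiling of $\rho\ge2/e$. The last holds because $x\log(m/x)$ is maximal at $\rho$ and has second derivative $-1/x$, so that it drops by at most $1/(2\rho)<1$ between $\rho$ and $\lceil\rho\rceil\le r$.

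Write $\bW_1=\bH^+\bH$ with $\bH$ of size $r\times m$. Some optimal covariance has the form $\bX\bX^+$ with $\bX$ of size $m\times r$, cf. \cite[Prop.~6]{Loyka-ISIT}. Indeed, if $\bR$ is optimal, take $\bX=\bR^{1/2}\bV$, where $\bV$ has $r$ orthonormal columns whose span contains the range of $\bR^{1/2}\bH^+$. Then $\bX\bX^+\le\bR$ and $C(\bX\bX^+)=C(\bR)$. We will also use
\bal
\label{eq.scale}
C(a\bR)\le C(\bR)+r\log a,\quad a\ge1 .
\eal

A \emph{list} is a finite set $\sL\subset S$. Its loss is the supremum over $\bW_1$ of $C-\max_{\bR\in\conv\sL}C(\bR)$. Lists are converted to schemes by rounding.

\begin{lemma}
\label{lemma.round}
If every scenario has a list of at most $J$ matrices with loss at most $\Delta'$, then $\log B(\Delta'+\delta)\le\log J+c\log(m/\delta)$ for $0<\delta\le1$.
\end{lemma}
\begin{proof}
Let $\epsilon=\delta/(2r)$. The entries of $\bR\in S$ are bounded by $m$, so $cm^2\log(m/\delta)$ bits describe a Hermitian $\tilde\bR$ with $\|\tilde\bR-\bR\|\le\epsilon$. Then
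\bal\notag
\frac{\bR}{1+2\epsilon}\le\frac{\tilde\bR+\epsilon\bI}{1+2\epsilon}\le\frac{\bR+2\epsilon\bI}{1+2\epsilon}\in S .
\eal
The middle matrices are thus feasible. By \eqref{eq.scale}, the list that they form has loss at most $\Delta'+r\log(1+2\epsilon)\le\Delta'+\delta$.
\end{proof}

The next lemma is the main step. It handles losses close to $\Delta_0$.

\begin{lemma}
\label{lemma.near}
If $1\le t\le\rho/1500$, there is a list of $J$ matrices with $\log J\le ct^2\log(m/t)$ and loss at most $\bar\Delta-t$.
\end{lemma}
\begin{proof}
Set $s=2/(5\rho)$ and $\gamma=8t/\rho$, so that $8/m\le\gamma<0.01$. Call a pair $(\bF,\bX)$ of matrices with $m$ rows and equally many columns \emph{admissible} if $\bX\bX^+\in S$, the matrix $\bF^+\bX$ is Hermitian, $\bF^+\bX\ge s\bI$ and $\tr(\bF^+\bX)=1$. We first construct a list $\sL\ni\bI$ such that
\bal
\label{eq.cover}
h(\bF)\triangleq\max_{\bR\in\sL}\tr(\bF^+\bR\bF)\ge\frac{1+\gamma}{m}
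\eal
for every admissible pair. We then bound its loss.

\emph{Step 1: reduction to finitely many pairs.} If $\|\bF\|>1$, then \eqref{eq.cover} follows from $\bI\in\sL$. Among the other admissible pairs, choose a maximal set $\sP$ whose matrices $\bF\bF^+$ are more than $m^{-3}$ apart. By comparison of volumes, it has at most $(1+2m^3)^{m^2}$ members. Since $\|\bR\|\le m$ on $S$, changing $\bF\bF^+$ by at most $m^{-3}$ changes $h(\bF)$ by at most $m^{-2}\le\gamma/m$. It therefore suffices to ensure $h(\bF_k)\ge\theta\triangleq(1+2\gamma)/m$ for all $(\bF_k,\bX_k)\in\sP$.

\emph{Step 2: greedy covering.} Say that $l$ \emph{serves} $k$ if $\|\bF_k^+\bX_l\|^2\ge\theta$. Every pair serves itself, because $\|\bF_k^+\bX_k\|^2\ge s\ge2e/(5m)>\theta$.

Let $\ell=\lceil10^7t^2\rceil$ and $N=\binom{m^2+\ell}{\ell}$. Since $m\ge e\rho\ge4000t$, we have $\ell\le m^2$ and $N\le(2em^2/\ell)^\ell$. Hence
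\bal\notag
1+N^{1/(2\ell)}&\le\frac{4m}{\sqrt\ell}\le\frac{m}{768t},\\ \notag
s-\frac1m&\ge\Big(\frac25-\frac1e\Big)\frac1\rho\ge\frac1{32\rho} .
\eal
The middle term in \eqref{eq.packbound} is thus at least $3\gamma/m$. If none of $n$ pairs serves another, Lemma \ref{lemma.packing} gives $4N/n\ge\gamma/m$, so that $n\le\alpha\triangleq Nm^2$.

Now take any $n$ members of $\sP$ and join two of them if one serves the other. This graph has independence number at most $\alpha$. By Tur\'an's theorem it has at least $(n^2/\alpha-n)/2$ edges. Counting the pairs that serve themselves, there are at least $n^2/(2\alpha)$ serving relations. Some $l$ therefore serves at least $n/(2\alpha)$ of the $n$ members.

Start from $\sL=\{\bI\}$ and all of $\sP$. Add such an $\bX_l\bX_l^+$ to $\sL$, remove the members it serves, and repeat. The process ends after at most $1+2\alpha m^2\log(1+2m^3)$ steps, and \eqref{eq.cover} then holds. The size of the list obeys $\log J\le\log N+c\log m\le ct^2\log(m/t)$, where we used $\log m\le\log(m/t)+t$.

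\emph{Step 3: linearization of the loss.} Fix $\bH$, and let $\bX\bX^+$ be optimal over $S$, with $\bX$ of size $m\times r$. Let $\bR'$ be optimal over $\conv\sL$, and set
\bal\notag
\bM=(\bI+\bH\bR'\bH^+)^{-1},\quad\bF=\bH^+\bM^{1/2} .
\eal
The gradient of $C(\cdot)$ at $\bR'$ is $\bF\bF^+$. First-order optimality and a direct calculation give, respectively,
\bal\notag
h(\bF)&=\tr(\bF^+\bR'\bF)=r-\tr\bM,\\ \notag
C-C(\bR')&=\log|\bM+\bF^+\bX\bX^+\bF| .
\eal
Let $d=m/\rho\ge e$. Multiplying $\bF$ and $\bX$ on the right by unitary matrices, and conjugating $\bM$ accordingly, we may assume that $\bF^+\bX=\sqrt d\,\diag(z_1,\dots,z_r)$ with $z_i\ge0$. By Hadamard's inequality,
\bal\notag
C-C(\bR')+h(\bF)&\le\sum_i\big(\log(M_{ii}+dz_i^2)+1-M_{ii}\big)\\ \notag
&\le r\log(d/e)+\sum_i\psi(z_i),
\eal
where
\bal\notag
\psi(z)&=\sup_{\mu>0}\big(\log(\mu+ez^2)+1-\mu\big)\\ \notag
&=\begin{cases}ez^2,&ez^2\le1,\\2+2\log z,&ez^2>1 .\end{cases}
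\eal
We have $\psi(z)\le2z$ for all $z\ge0$, and $\psi(z)\le3z/2$ for $z<1/2$. Also $r\log(d/e)=\bar\Delta-\rho$, because either $r=\rho$ or $d=e$. Let $\zeta$ be the sum of all $z_i$, and $\zeta'$ the sum of those with $z_i\ge1/2$. Then
\bal
\label{eq.lin}
C-C(\bR')\le\bar\Delta-\rho+\tfrac32\zeta+\tfrac12\zeta'-h(\bF).
\eal

\emph{Step 4: two lower bounds on $h(\bF)$.} Since $\bI\in\sL$ and $\|\bX\|^2\le m$,
\bal
\label{eq.h1}
h(\bF)\ge\|\bF\|^2\ge(\tr\bF^+\bX)^2/m=\zeta^2/\rho .
\eal
If $\zeta>5\rho/4$, then \eqref{eq.lin}, \eqref{eq.h1} and $\zeta'\le\zeta$ bound the loss by $\bar\Delta-(\zeta-\rho)^2/\rho\le\bar\Delta-\rho/16\le\bar\Delta-t$.

Suppose that $\zeta\le5\rho/4$. We claim that
\bal
\label{eq.h2}
h(\bF)\ge(1+\gamma)\zeta'^2/\rho .
\eal
This is trivial if $\zeta'=0$. Otherwise, let $\bF'$ and $\bX'$ consist of the columns with $z_i\ge1/2$. For these columns $z_i/\zeta'\ge s$, and $\bX'\bX'^+\le\bX\bX^+$. Hence $(\bF'/(\sqrt d\,\zeta'),\bX')$ is admissible, and \eqref{eq.h2} follows from \eqref{eq.cover} and $h(\bF)\ge h(\bF')$.

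Use \eqref{eq.h1} and \eqref{eq.h2} in \eqref{eq.lin} with weights $3/4$ and $1/4$, and maximize over $\zeta$ and $\zeta'$:
\bal\notag
C-C(\bR')&\le\bar\Delta-\rho+\frac34\Big(2\zeta-\frac{\zeta^2}{\rho}\Big)\\ \notag
&\qquad+\frac14\Big(2\zeta'-\frac{(1+\gamma)\zeta'^2}{\rho}\Big)\\ \notag
&\le\bar\Delta-\frac{\rho\gamma}{4(1+\gamma)}\le\bar\Delta-t .
\eal
This completes the proof of the lemma.
\end{proof}

For smaller losses we use the tensor-power argument of Barvinok \cite{Barvinok-14}, adapted to precoders.

\begin{lemma}
\label{lemma.far}
For every $u>0$ there is a list of $J$ matrices with loss at most $ru$ and
\bal\notag
\log J\le\begin{cases}c\,u\,(rme^{-u}+1),&u\ge2,\\ c\,rm\log(4/u),&u<2 .\end{cases}
\eal
\end{lemma}
\begin{proof}
Let $n=rm$ and $\mathcal{X}=\{\bX\in\mathbb{C}^{m\times r}:\bX\bX^+\in S\}$. This is a compact neighborhood of zero. For $\ell\ge1$, let $\bphi(\bX)\in\mathbb{C}^N$ collect the monomials of degree exactly $\ell$ in the entries of $\bX$, so that
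\bal
\label{eq.N}
N\le\min\big\{(e(1+n/\ell))^\ell,\ (e(1+\ell/n))^n\big\}.
\eal
Let $\bA>0$ maximize the determinant over the convex hull of the matrices $\bphi(\bX)\bphi(\bX)^+$, $\bX\in\mathcal{X}$. By Carath\'eodory's theorem, $\bA$ is a convex combination of the matrices of at most $N^2+1$ points $\bX_i$. As in \eqref{eq.john}, $\bphi(\bX)^+\bA^{-1}\bphi(\bX)\le N$ on $\mathcal{X}$. By Cauchy--Schwarz, every homogeneous polynomial $f$ of degree $\ell$ obeys $|f(\bX)|^2\le N\max_i|f(\bX_i)|^2$ on $\mathcal{X}$.

Apply this to the $\ell$-th powers of all linear functionals. The separation theorem then shows that each $\bX\in\mathcal{X}$ equals $N^{1/(2\ell)}\sum_ia_i\bX_i$ with $\sum_i|a_i|\le1$. Consequently $\bX\bX^+\le N^{1/\ell}\sum_i|a_i|\bX_i\bX_i^+$. By \eqref{eq.scale}, the list $\{\bX_i\bX_i^+\}$ has loss at most $(r/\ell)\log N$.

For $u\ge2$, take $\ell=\lceil5ne^{-u}\rceil$. Then $e(1+n/\ell)\le e^u$, so $\log N\le\ell u$. For $u<2$, take $\ell=\lceil4n/u^2\rceil$ and $x=\ell/n\ge1$. Then \eqref{eq.N} gives $\ell^{-1}\log N\le(1+\log(1+x))/x\le2/\sqrt x\le u$ and $\log N\le cn\log(4/u)$.
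\end{proof}

We can now prove \eqref{eq.upper}. Let $\Lambda=\log(m/\min\{t,\Delta\})\ge1$. Since $t\ge1$, we have $E(t)\ge t^2/2\ge1/2$ and $\log m\le\Lambda+t\le cE(t)\Lambda$. Lemma \ref{lemma.round} will be used with $\delta\ge\min\{1,\Delta/2\}$, so its term $c\log(m/\delta)$ is at most $cE(t)\Lambda$. It remains to find, in each of the following cases, a list with loss at most $\Delta-\delta$ and $\log J\le cE(t)\Lambda$.

1. Let $t\le\rho/4500$. Apply Lemma \ref{lemma.near} with $t+2\le3t$ in place of $t$, and take $\delta=1$. By \eqref{eq.rho}, the loss of the list is at most $\Delta-1$, and $\log J\le ct^2\log(m/t)\le cE(t)\Lambda$.

In the remaining cases $t/j>1/9000$ by \eqref{eq.rho}. The function $(e^x-1-x)e^{-x}$ increases for $x>0$, so
\bal
\label{eq.Ebig}
E(t)\ge c'j^2e^{t/j}=c'jme^{-\Delta/j} .
\eal

2. Let $t>\rho/4500$ and $\Delta\ge3r$. Then $r<\Delta\le m/e$, so $j=r$. Apply Lemma \ref{lemma.far} with $u=(\Delta-1)/r\ge2$, and take $\delta=1$. Since $u\le\log(m/r)$, we have $1\le rme^{-u}\le cE(t)$ by \eqref{eq.Ebig}. Since $\Delta\le r\log(m/r)\le\sqrt{rm}$, we also have $u\le2\log(m/\Delta)\le2\Lambda$. Hence $\log J\le cE(t)\Lambda$.

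3. Let $t>\rho/4500$ and $\Delta<3r$. By \eqref{eq.rho} and \eqref{eq.Ebig}, $E(t)\ge c'rm$. Apply Lemma \ref{lemma.far} with $u=\Delta/(2r)<2$, and take $\delta=\min\{1,\Delta/2\}$. Then $\log J\le c\,rm\log(8m/\Delta)\le cE(t)\Lambda$.

\subsection{Proof of Proposition \ref{prop.random}}

As before, $\bR_0=\bI$ because $j<my$. For a string $\sigma$, let $\hat\bR_\sigma(\bP)$ be the output of the decoder for $\bW_1=g\bP$, and let
\bal\notag
\Omega_\sigma=\{\bP:\ \tr(\bP\hat\bR_\sigma(\bP))>my\}.
\eal
Denote the uniform measure of this set by $\omega_\sigma$, and the output of the encoder by $\sigma^*$. The decoder must return a feasible covariance for $\bW_1=g\bP_k$ as well, so no $\bP_k$ lies in $\Omega_{\sigma^*}$. A union bound over the strings gives
\bal\notag
\Pr\{\omega_{\sigma^*}>x\}\le\min\{1,2^Be^{-Kx}\}.
\eal
Integrating over $x$, and using the independence of $\bP$ and $\sigma^*$,
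\bal\notag
\Pr\{\bP\in\Omega_{\sigma^*}\}=\mathbb{E}\,\omega_{\sigma^*}\le(B+1)/K .
\eal
Outside this event, $C(\hat\bR)\le j\log(1+gmy/j)$, as in \eqref{eq.rate}.

By \eqref{eq.tail1} and $L\ge E(t)$, we have $\tr(\bP_k\bP)<jy$ for all $k$ except with probability at most $Ke^{-E(t)}$. In that case $(m/j)\bP$ is feasible and $C\ge j\log(1+gm/j)$. Subtracting the two bounds gives \eqref{eq.random}.

\subsection{Proof of Proposition \ref{prop.rank1}}

Let $p$, $y$ and $L$ be as in the proof of Theorem \ref{thm.lower}. Consider families of $m\times j$ matrices $\bU_k$ with orthonormal columns such that, with $\bP_l=\bU_l\bU_l^+$, every column $\bu$ of $\bU_k$ has $\bu^+\bP_l\bu<y$ for all $l\ne k$. Such families satisfy \eqref{eq.packing}, so their size is bounded. By \eqref{eq.tail2} and unitary invariance, a uniformly distributed $\bU$ conflicts with a given member with probability at most $2je^{-L/j}$. A maximal family therefore has $n\ge e^{L/j}/(2j)$ members. Choose $y'\in[p,y)$ that bounds all the above overlaps.

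Introduce one user $\bu\bu^+$ for every column $\bu$ of every $\bU_k$. For $\sA\subseteq\{1,\dots,n\}$, give this user the limit $my'/j$ if $k\in\sA$ and $m$ otherwise, and set $P_T=m$. Then $\bI$ is feasible, so $\bR_0=\bI$. If $k\in\sA$, adding the constraints of the $j$ columns gives $\tr(\bP_k\bR)\le my'$ for all feasible $\bR$. If $k\notin\sA$, then $(m/j)\bP_k$ is feasible. These are the only properties used in the counting argument for Theorem \ref{thm.lower}, which therefore gives $B\ge n\ge e^{E(t)/j}/(2j)$.

\end{document}
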